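\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\e{\mathrm{e}}

\begin{document}
\title{How much memory does admission to an overloaded unobservable queue need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller admits customers to an M/M/1 queue that it cannot observe. We determine how steady-state welfare depends on its memory, for a fixed load $\rho>1$ and a large normalized reward $\nu$. Unlimited memory yields $\nu-\sqrt{2\nu}+O(1)$. If the controller remembers the last $k$ admission instants and its rule is monotone in their ages, the best rule loses a further amount of exact order $\sqrt\nu/k^3$, up to an additive constant. Non-monotone rules do exponentially better, by storing information in the admission instants themselves. With $k$ instants and an $M$-state register, the least loss lies between $\sqrt\nu\,(M\rho^k)^{-2}/k$ and $\sqrt\nu\,(M\rho^k)^{-2+\varepsilon}$, up to multiplicative and additive constants that depend on $\rho$ and $\varepsilon>0$. Without a register, a bounded loss therefore takes order $\nu^{1/6}$ instants for monotone rules, whereas for general rules the threshold is $\frac14\log_\rho\nu$ instants.
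\end{abstract}
\vspace{1cm}

\section{Introduction}

The unobservable queue of \citet{EH75} is an M/M/1 system in which a customer earns a reward for being served and pays for the time spent in the system, and whoever decides on entry does not see the queue. We normalize the service rate and the waiting cost rate to one. Two parameters remain: the rate $\rho$ of potential arrivals and the reward $\nu$.

A controller without memory can only admit each arrival with a fixed probability. This is random routing (RR), and for $\rho,\nu>1$ its optimal welfare is $(\sqrt\nu-1)^2$. \citet{HR26} showed that it is better to remember the latest admission instant and keep the entrance closed for a fixed time after it. They call this gated admission (GA), and they call the ratio of the two optimal welfares the Price of Forgetting. They stop at one instant because exploiting the whole history appears intractable. Two questions are left open. What is the whole history worth? How much of it must be kept?

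We answer both for an overloaded system, $\rho>1$, with a large reward. The ideal stream of admissions follows a timetable. A controller that knows only how long ago its last $k$ admissions took place has no fixed origin of time, so it must keep reconstructing the timetable from those admissions. Its errors accumulate, and the queue pays for them. The problem is to find how slowly they can be made to accumulate.

There are three main results, collected in Theorem~\ref{thm:main}. They concern steady-state welfare for $\rho>1$ and $\nu\ge16$. The constants depend on $\rho$ (and on $\varepsilon$ where shown), but not on $\nu$ or on the size of the memory. First, the optimal welfare with unlimited memory is
\[
u_\infty=\nu-\sqrt{2\nu}+O(1)\ .
\]
Second, call a rule \emph{monotone} if making the remembered admissions older never makes it less willing to admit. RR, GA and sliding-window limits are all monotone. The optimal welfare of monotone rules with $k$ instants satisfies
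\[
c\,\frac{\sqrt\nu}{k^3}-C\ \le\ u_\infty-u^{\rm mon}_k\ \le\ C\,\frac{\sqrt\nu}{k^3}+C\ .
\]
For large $k$ the upper bound is attained by a rule with one parameter $b$: admit if, for some $j\le k$, the $j$th most recent admission is at least $jb$ time units old.

Third, allow arbitrary rules that use $k$ instants and a register with $M\ge1$ states. Their optimal welfare satisfies, for every $\varepsilon\in(0,1)$,
\[
c\,\frac{\sqrt\nu}{k\,(M\rho^k)^2}-C\ \le\ u_\infty-u_{k,M}\ \le\ C_\varepsilon\,\frac{\sqrt\nu}{(M\rho^k)^{2-\varepsilon}}+C_\varepsilon\ .
\]
On the exponential scale, one remembered instant is thus worth $\log_2\rho$ bits. The reason is that the controller has about $\rho$ candidates for every customer it needs. By choosing among them it can write a message into the admission instants and read it back later. It follows that monotone rules, including all threshold rules on the ages, are not optimal when $k$ is large and fixed and $\nu$ is large (Corollary~\ref{cor:memory}).

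We also give one result for $\rho<1$, where \citet{HR26} report that the absolute gain of GA over RR is uniformly bounded. The gain from unlimited memory is not bounded in that range: as $\rho\uparrow1$ it reaches at least $(2-\sqrt3)\sqrt\nu-O(1)$ (Proposition~\ref{prop:critical}).

\subsection{Literature}

The closest work is \citet{HR26}, which treats $k=M=1$. \citet{LR03} and \citet{HS07} study gatekeepers that do not see departures but are told when an admitted customer is lost. \citet{AG11} introduced the Price of Forgetting for routing to parallel queues. In telecommunications, RR and GA are known as percent blocking and call gapping \citep{B91}, and admission by timetable is a token bank \citep{BW92} of unlimited capacity. That regular arrivals minimize the mean wait is classical \citep{H83}, and it gives the upper bound on $u_\infty$.

Trade-offs between memory and performance are known for load balancing \citep{GTZ18} and for resource allocation with noisy observations \citep{XZ20}. \citet{AS87} and \citet{O26} bound the regularity of a clock with finitely many states. Our controller differs in that it measures ages exactly but can act only when a Poisson arrival occurs. We know of no earlier rates in $k$ for this problem.

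Several ideas in the proofs are borrowed. The quantity $\log\rho$ is the capacity per customer of the exponential timing channel of \citet{AV96}. Our code shrinks a list of possible messages, as in the zero-error feedback scheme of \citet{S56}. The lower bound for monotone rules uses the perturbation method of \citet{C19}. The general lower bound is a quantitative relative of the principle that short-range interactions cannot make a point process hyperuniform \citep{DF24}.

\section{Model}\label{sec:model}

Potential customers arrive in a Poisson process with rate $\rho$ and are admitted or rejected on arrival. Admitted customers are served in order, with independent $\mathrm{Exp}(1)$ service times about which the controller learns nothing. We assume $\rho>1$, except in Proposition~\ref{prop:critical} and the remark after it. The admission instants are $T_n$, with $T_0=0$, and the \emph{gaps} are $X_n=T_n-T_{n-1}$. At a time $t\in(T_n,T_{n+1}]$, the \emph{ages} of the last $k$ admissions are $t-T_n,\dots,t-T_{n-k+1}$.

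For integers $k,M\ge1$ we compare three classes of policies:
\begin{itemize}
\item \textbf{$(k,M)$-policies:} The controller has a register with $M$ states. At each arrival it chooses whether to admit and how to update the register. The choice may be random, and its law is a measurable function of the $k$ ages and the register.
\item \textbf{Monotone $k$-policies:} These are the $(k,1)$-policies whose admission probability $\varphi$ is nondecreasing in the vector of ages.
\item \textbf{Unrestricted policies:} The controller may use a clock and all past arrivals and decisions.
\end{itemize}
RR belongs to every class. Under a $(k,M)$-policy, let $\zeta_n$ consist of the $k-1$ gaps $X_{n-k+2},\dots,X_n$ and the register just after $T_n$. Then $(X_{n+1},\zeta_{n+1})$ depends on the past only through $\zeta_n$.

We evaluate policies in steady state. A \emph{regime} of a policy is a two-sided version of its operation in which the gaps (jointly with the register, if there is one) are stationary and ergodic, with mean $a=1+\delta\in(1,\infty)$. Its welfare per unit of time is
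\begin{equation}\label{eq:welfare}
u=\frac{\nu-1-\E W}{a}\ ,\qquad W=\sup_{n\ge0}\,(Z_n+y_n)\ .
\end{equation}
Here $W$ is the wait in the queue of customer $0$, $Z_n=\sum_{i=1}^n(S_i-a)$ where $S_i$ is the service time of customer $-i$, and $y_n=T_{-n}+na$ for $n\in\mathbb Z$. The process $y$ is independent of $Z$ and has stationary increments with mean zero. The suprema of $u$ over the policies of the three classes and their regimes are denoted $u_{k,M}$, $u_k^{\rm mon}$ and $u_\infty$.

If $y\equiv0$ the queue is D/M/1. Its sojourn time is exponential with rate $\gamma=\gamma(\delta)$, the positive root of $\gamma=1-\e^{-a\gamma}$, so its mean wait is $w(\delta)=1/\gamma-1$. Since $\delta=\gamma/2+\gamma^2/3+\cdots$, we have $\gamma/2\le\delta\le\gamma/(2-2\gamma)$, and $w(\delta)-1/(2\delta)$ extends smoothly to $[0,2]$. Hence
\begin{equation}\label{eq:DM1}
\frac1{2\delta}\le1+w(\delta)\le1+\frac1{2\delta}\ ,\qquad\text{and}\qquad |w''(\delta)|\le C\delta^{-3}\ \text{ for }\delta\le2\ .
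\end{equation}

Throughout, $\|\cdot\|_p$ is the $L^p$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $\rho$.

\section{The cost of irregular admissions}\label{sec:cost}

We first relate the excess wait $\Delta:=\E W-w(\delta)$ to the fluctuations of $T_m-ma$. A heavy-traffic limit would not suffice, since our policies vary with $\delta$ and $\Delta$ can be a vanishing fraction of $\E W$. In this section $\delta\le1$ and all constants are absolute.

Let $n^*$ be the time at which $Z$ attains its maximum. Put $R_m=Z_{n^*}-Z_{n^*+m}$ for $m\ge-n^*$, and $R_m=\infty$ otherwise. Then
\[
W=Z_{n^*}+y_{n^*}+\sup_{m\in\mathbb Z}\,(y_{n^*+m}-y_{n^*}-R_m)\ .
\]
As $n^*$ is integrable and independent of $y$, we have $\E y_{n^*}=0$, and given $Z$ the process $(y_{n^*+m}-y_{n^*})_m$ has the law of $y$. Therefore
\begin{equation}\label{eq:Delta}
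\Delta=\E\sup_{m\in\mathbb Z}\,(y_m-R_m)\ \ge0\ .
\end{equation}
So fluctuations at lag $\ell$ matter only if $Z$ comes close to its maximum at that distance from $n^*$. For integers $\ell\ge1$ and $x>0$, let $p_\ell(x)=\Pr(\min_{|m|\ge\ell}R_m\le x)$.

\begin{lemma}\label{lem:near}
\begin{enumerate}
\item[\rm(a)] If $\ell=\lceil\delta^{-2}\rceil$ and $x\le1/\delta$, then $p_\ell(x)\ge c\delta x$.
\item[\rm(b)] $p_\ell(x)\le C(1+x)/\sqrt\ell$.
\item[\rm(c)] $p_\ell(x)\le C\ell^{-2}(x/\delta^3+x^2/\delta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the path of $Z$ up to $n^*$ into ascending ladder steps. We have $R_m\le x$ for some $m\le-\ell$ exactly when some final run of these steps has total height at most $x$ and total duration at least $\ell$. Given their number, the steps are iid, so ``final'' may be replaced by ``initial'' without changing the probability.

A ladder height is $\mathrm{Exp}(1)$ and independent of the duration $\tau$ of its step. Also $\Pr(\tau=\infty)=\gamma\le2\delta$. By the hitting time theorem and Stirling's formula,
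\[
\Pr(\tau=n)=\frac{\e^{-an}(an)^{n-1}}{n!}\in\bigl[\,cn^{-3/2}\e^{-n\delta^2/2},\ n^{-3/2}\,\bigr]\ .
\]
Thus the successive record heights are the points of a unit Poisson process with iid marks distributed as $\tau$, stopped before the first infinite mark.

For (a), it suffices that $[0,x]$ contains no infinite mark and at least one mark in $[\ell,\infty)$. Since $\Pr(\ell\le\tau<\infty)\ge c\delta$, this has probability at least $\e^{-2}(1-\e^{-c\delta x})$.

For (b), the finite marks in $[0,x]$ sum to $\ell$ or more with probability at most $x\,\E[\min(\tau,\ell);\tau<\infty]/\ell\le Cx/\sqrt\ell$. This covers $m\le-\ell$. For $m\ge\ell$, fix a horizon $N\ge\ell$ and consider the reversed walk $(Z_{N-n}-Z_N)_{n\le N}$, which has the law of $-Z$. Reversing the order of its complete ladder excursions preserves its law. As above, the probability that it is within $x$ of its maximum at least $\ell$ steps before attaining it is at most
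\[
\Pr\Bigl(\max_{n\le\ell}(-Z_n)\le x\Bigr)\le\Pr\Bigl(\max_{n\le\ell}\sum_{i\le n}(1-S_i)\le x\Bigr)\le\frac{C(1+x)}{\sqrt\ell}\ .
\]
The last inequality holds for any centered random walk with finite positive variance \citep{K76}. Now let $N\to\infty$.

Part (c) is trivial if $x>\delta\ell/4$. Otherwise let $\theta=2x/\ell\le\delta/2$. The variable $\sup_m(\theta m-R_m)+\sup_m(-\theta m-R_m)$ is a sum of two nonnegative terms, and it is at least $x$ on the event in question. Its mean is $w(\delta-\theta)+w(\delta+\theta)-2w(\delta)\le C\theta^2/\delta^3$, by \eqref{eq:DM1}. Apply Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:transfer}
Consider a regime with $\delta\le1$.
\begin{enumerate}
\item[\rm(a)] If $0<v\le1$ and $\|T_m-ma\|_1\ge\sqrt{vm}$ for all $m\ge\delta^{-2}$, then $\Delta\ge cv/\delta$.
\item[\rm(b)] If $K\ge1$ and $\|T_m-ma\|_6\le\sqrt{vm}+K$ for all $m\ge1$, then $\Delta\le C(v+v^{3/2})/\delta+CK^3$.
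\end{enumerate}
\end{proposition}
\begin{proof}
For (a), let $\ell=\lceil\delta^{-2}\rceil$ and $x=\sqrt v/(4\delta)$. If $|m|\ge\ell$ then, since $y_m$ is centered, $\E(y_m-x)^+\ge\frac12\E|y_m|-x\ge x$. On the event defining $p_\ell(x)$, choose such an $m$ with $R_m\le x$, as a function of $Z$. The supremum in \eqref{eq:Delta} is always nonnegative, so independence gives $\Delta\ge xp_\ell(x)\ge c\delta x^2$.

For (b), let $\ell$ run over the powers of two and put $y^*_\ell=\max_{|m|\le2\ell}|y_m|$. Each $y_m$ is a sum of increments over dyadic intervals, at most one of each length. Hence
\[
\|y_\ell^*\|_6\le\sum_{i:\,2^i\le2\ell}(4\ell/2^i)^{1/6}\bigl(\sqrt{v2^i}+K\bigr)\le C\bigl(\sqrt{v\ell}+K\ell^{1/6}\bigr)\ .
\]
By \eqref{eq:Delta} and independence,
\[
\Delta\le\sum_\ell\E\Bigl(y_\ell^*-\min_{|m|\ge\ell}R_m\Bigr)^+=\sum_\ell\E\int_0^{y_\ell^*}p_\ell(x)\,dx\ .
\]
For $\ell\le\delta^{-2}$, Lemma~\ref{lem:near}(b) bounds the summand by $C(v\sqrt\ell+K^2\ell^{-1/6})$. These terms add up to at most $C(v/\delta+K^2)$. For $\ell>\delta^{-2}$, Lemma~\ref{lem:near}(c) bounds it by
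\[
C\,\frac{v\ell+K^2\ell^{1/3}}{\delta^3\ell^2}+C\,\frac{(v\ell)^{3/2}+K^3\ell^{1/2}}{\delta^2\ell^2}\ .
\]
These terms add up to at most $C(v+v^{3/2})/\delta+CK^3$.
\end{proof}

\section{Monotone policies}\label{sec:mon}

We next show that the least fluctuation of $T_m$ under a monotone $k$-policy has order $\sqrt{m/k^3}$. The idea is that among $k$ customers the most punctual is late by about $1/k$, so the timetable slips by a random amount of this order once every $k$ admissions.

\begin{proposition}\label{prop:mon_lower}
In every regime of a monotone $k$-policy, $\|T_m-ma\|_1\ge c\sqrt{m/k^3}$ for all $m\ge k$.
\end{proposition}
\begin{proof}
Generate the regime from $\zeta_0$ and independent $\mathrm{Exp}(1)$ variables $E_1,E_2,\dots$ by
\[
T_{n+1}=\inf\Bigl\{t\ge T_n:\ \rho\int_{T_n}^t\varphi(s-T_n,\dots,s-T_{n-k+1})\,ds\ge E_{n+1}\Bigr\}\ .
\]
This is finite, because $\varphi$ is monotone and not identically zero. It is nondecreasing in $(T_{n-k+1},\dots,T_n)$ and commutes with a common shift of these instants. As $\varphi\le1$, adding $x$ to $E_{n+1}$ adds at least $x/\rho$ to $T_{n+1}$.

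Let $\psi(x)=\min(kx,1)$ and $\kappa=c_0/\sqrt{mk}$, where $c_0\le1$, so that $\kappa k\le1$. Generate $T'$ from the same $\zeta_0$ and the variables $E'_n=E_n+\kappa\psi(E_n)$. The density of $E_n'$ relative to that of $E_n$ is $1+O(\kappa k)$ on $[0,1/k+\kappa]$ and $\e^\kappa$ elsewhere. The $\chi^2$ divergence is therefore at most $C\kappa^2k=Cc_0^2/m$ for one coordinate, and at most $\e^{Cc_0^2}-1$ for $m$ coordinates. Fix $c_0$ so small that the laws of $T_m$ and $T_m'$ are within $1/4$ in total variation.

On the other hand, the properties of the recursion give
\[
T'_n-T_n\ge\min_{1\le j\le k}(T'_{n-j}-T_{n-j})+\kappa\psi(E_n)/\rho\ .
\]
A descending path from $m$ with steps of at most $k$ visits each of the $J=\lfloor m/k\rfloor$ blocks $\{(i-1)k+1,\dots,ik\}$. So $T'_m-T_m$ is at least $\kappa/\rho$ times the sum of the $J$ block minima of $\psi(E_n)$. Each minimum lies in $[0,1]$ and has mean $1-1/\e>5/8$. Their sum therefore exceeds $J/4$ with probability at least $1/2$. With $d=\kappa J/(8\rho)$ we obtain
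\[
\tfrac12\le\Pr(|T_m-ma|\ge d)+\Pr(|T'_m-ma|\ge d)\le2\Pr(|T_m-ma|\ge d)+\tfrac14\ .
\]
Hence $\|T_m-ma\|_1\ge d/8\ge c\sqrt{m/k^3}$.
\end{proof}

The \emph{multiple gate} with parameter $b$ admits an arrival if, for some $j\le k$, the $j$th most recent admission has age at least $jb$. It is monotone, and for $k=1$ it is GA.

\begin{proposition}\label{prop:mon_upper}
There is $k_0=k_0(\rho)$ such that, for every $k\ge k_0$ and $a\in(1,2)$, some multiple gate has a regime with mean gap $a$ and
\[
\|T_m-ma\|_6\le C\sqrt{m/k^3}+C\ ,\qquad m\ge1\ .
\]
\end{proposition}
\begin{proof}
Let $k\ge2$, $b_0=(1+1/\rho)/2$ and $b\in[b_0,2]$. With iid $E_n\sim\mathrm{Exp}(\rho)$,
\begin{equation}\label{eq:gate}
T_{n+1}=\max\Bigl\{T_n,\ \min_{1\le j\le k}(T_{n+1-j}+jb)\Bigr\}+E_{n+1}\ .
\end{equation}
The chain $\zeta_n$ is Feller, and it is tight because $X_n\le b+E_n$. It therefore has a stationary ergodic version, with which we work. Put
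\[
U_n=T_n-nb\ ,\qquad\Theta_n=\min(U_{n-k+1},\dots,U_n)\ ,\qquad Y_n=U_n-\Theta_n\ge0\ .
\]
Then \eqref{eq:gate} reads
\begin{equation}\label{eq:U}
U_{n+1}=\max(U_n-b,\Theta_n)+E_{n+1}\ .
\end{equation}
Thus $\Theta$ is nondecreasing and $Y_{n+1}\le(Y_n-b_0)^++E_{n+1}$. As $Y$ is stationary and $b_0>1/\rho$, iterating backwards gives $Y_n\le\hat Y_n$, where $\hat Y$ is the stationary solution of $\hat Y_{n+1}=(\hat Y_n-b_0)^++E_{n+1}$. This is the sojourn time in a stable D/M/1 queue, so it is exponentially distributed.

Call $n$ \emph{clean} if $\hat Y_{n-1}\le b_0$. The clean indices start the busy periods of that queue, so they form a renewal process whose spacings have exponential tails. At a clean index, $U_n=\Theta_{n-1}+E_n$.

\emph{Growth of $\Theta$.} Let $k'=\lfloor k/2\rfloor$. For each clean $i\in(n-k',n]$ we have $\Theta_{n+k'}\le U_i\le\Theta_n+E_i$. In all cases, $\Theta_{n+k'}\le U_n\le\Theta_n+\hat Y_n$. Outside an event of probability $C\e^{-ck}$, the interval contains at least $ck$ clean indices. The values of $E_i$ at successive clean indices are iid $\mathrm{Exp}(\rho)$, since cleanness of $i$ is decided before $E_i$ is drawn. The minimum of the first $\lceil ck\rceil$ of them is exponential with mean at most $C/k$. Using the Cauchy--Schwarz inequality on the exceptional event, and $k\le3k'$, we get
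\begin{equation}\label{eq:rise}
\|\Theta_{n+k}-\Theta_n\|_{12}\le C/k\ .
\end{equation}

\emph{Coupling.} Consider two stationary copies with $\Theta_{n_0}=\Theta'_{n_0}$. Suppose that for $n>n_0+k$ they use the same variables $E_n$, independent of both pasts. Let $n_1$ be the first index after $n_0+k$ that is clean in both. From time $n_0+k$ on, $\max(\hat Y,\hat Y')$ obeys the recursion of $\hat Y$, so $n_1-n_0-k$ has an exponential tail that does not depend on $k$. Let
\[
H=\max(\Theta_{n_1+k},\Theta'_{n_1+k})-\Theta_{n_0}\ .
\]
Summing over blocks of length $k$, and using \eqref{eq:rise} and H\"older's inequality,
\[
\|H\|_6\le\frac Ck\sum_{i\ge0}\Pr(n_1+k>n_0+ik)^{1/12}\le\frac Ck\ .
\]
For $n_0\le n\le n_1+k$ we have $|\Theta_n-\Theta'_n|\le H$, because both processes are nondecreasing. Also $|U_{n_1}-U'_{n_1}|=|\Theta_{n_1-1}-\Theta'_{n_1-1}|\le H$. By \eqref{eq:U} and induction, $|U_n-U_n'|\le H$ and $|\Theta_n-\Theta_n'|\le H$ for all $n\ge n_1$; here we use that after time $n_1+k$ the minimum defining $\Theta_n$ involves only indices beyond $n_1$. Hence $\|\Theta_n-\Theta'_n\|_6\le C/k$ for all $n\ge n_0$.

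\emph{Fluctuations.} Expand $\Theta_m-\Theta_0$ about its mean as a sum of martingale differences. Reveal first the past up to time $0$, and then the $E_n$ in $\lceil m/k\rceil$ blocks of length $k$. Each difference is a conditional expectation of $\Theta_m-\Theta_m'$, where the primed copy has the newly revealed part resampled (and, for the first difference, is shifted so that $\Theta_0'=\Theta_0$). By the coupling, each has $L^6$ norm at most $C/k$. By the inequalities of Burkholder and Minkowski, their sum has norm at most $Ck^{-1}\sqrt{m/k+2}$. Since $T_m=mb+\Theta_m-\Theta_0+Y_m-Y_0$, the stated bound holds with $a$ equal to the mean gap $a(b)$.

\emph{The mean gap.} By \eqref{eq:rise}, $b\le a(b)\le b+C/k^2$, so $a(b_0)<1$ for large $k$, and $a(2)\ge2$. Run \eqref{eq:gate} with parameters $b\le b'$ and the same $E_n$. By induction, $T'_n-T_n$ lies between $0$ and $n(b'-b)$, up to a term that depends on the initial states but not on $n$. Thus $a(b)$ is well defined and $1$-Lipschitz, and it takes every value in $(1,2)$.
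\end{proof}

\section{General policies}\label{sec:general}

Without monotonicity, the only obstacle that remains is entropy. Each gap contains randomness that the controller cannot remove, and only a limited amount of it can be passed on to the following gaps.

\begin{proposition}\label{prop:gen_lower}
In every regime of a $(k,M)$-policy,
\[
\|T_m-ma\|_1\ge\frac{\sqrt{\lfloor m/k\rfloor}}{2M\rho^ka^{k-1}}\ ,\qquad m\ge k\ .
\]
\end{proposition}
\begin{proof}
Write $h$ for differential entropy. We use three standard facts \citep{CT06}. A positive variable with mean $a$ has entropy at most $1+\log a$. Any $V$ satisfies $\E|V|\ge\e^{h(V)}/(2\e)$. For independent summands, $\e^{2h(\sum V_i)}\ge\sum\e^{2h(V_i)}$.

Given the past, the next gap $X$ has a hazard rate bounded by $\rho$. Its density is thus at most $\rho\e^{-A(x)}$, where $A$ is the cumulative hazard. As $A(X)\sim\mathrm{Exp}(1)$, its conditional entropy is at least $1-\log\rho$. By the chain rule,
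\begin{align*}
h(X_1\mid\zeta_0,X_2,\dots,X_k)&=h(X_1,\dots,X_k\mid\zeta_0)-h(X_2,\dots,X_k\mid\zeta_0)\\
&\ge k(1-\log\rho)-(k-1)(1+\log a)\ .
\end{align*}
Conditioning also on the register after $T_k$ costs at most $\log M$. Therefore
\[
\bar h:=h(X_1\mid\zeta_0,\zeta_k)\ge1-\log(M\rho^ka^{k-1})\ .
\]

Let $J=\lfloor m/k\rfloor$, and let $\mathcal G$ be generated by $\zeta_0,\zeta_k,\dots,\zeta_{Jk}$ and $X_{Jk+1},\dots,X_m$. This determines all of $X_1,\dots,X_m$ except $X_1,X_{k+1},\dots,X_{(J-1)k+1}$. By the Markov property, these $J$ gaps are independent given $\mathcal G$, and the law of the $i$th is its law given $(\zeta_{(i-1)k},\zeta_{ik})$. Let $h_i$ be the entropy of that random law, so that $\E h_i=\bar h$. Then
\[
\E\bigl[\,|T_m-ma|\ \big|\ \mathcal G\bigr]\ge\frac1{2\e}\Bigl(\sum_{i=1}^J\e^{2h_i}\Bigr)^{1/2}\ge\frac{\sqrt J}{2\e}\exp\Bigl(\frac1J\sum_{i=1}^Jh_i\Bigr)\ .
\]
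Take expectations and apply Jensen's inequality.
\end{proof}

We now construct a policy that matches the exponent of this bound. It keeps a very precise record of how far it lags behind a timetable, and it stores the record in the low-order digits of the gaps.

\begin{proposition}\label{prop:gen_upper}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\rho$ and $\varepsilon$, with the following property. If $M\rho^k\ge C_\varepsilon$ and $a\in(1,2)$, then some $(k,M)$-policy has a regime with mean gap $a$ and
\[
\|T_m-ma\|_6\le C_\varepsilon(M\rho^k)^{-1+\varepsilon/2}\sqrt m+C_\varepsilon\ ,\qquad m\ge1\ .
\]
\end{proposition}
\begin{proof}
Constants in this proof may depend on $\varepsilon$. Let $r=\rho^{1-\varepsilon/4}$. Fix an integer $D\ge3$ with $\alpha:=rD/((D-1)\rho)<1$, and let $\beta=(1+\alpha)/2$. Until the last paragraph, $k$ exceeds a sufficiently large constant and $M$ is arbitrary.

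\emph{Parameters.} Put
\[
s=k+\log M\ ,\quad j=\lceil\sqrt k\,\rceil\ ,\quad q=\Bigl\lfloor\frac{k-1}{j+2}\Bigr\rfloor-1\ ,\quad Q_i=\lceil r^i\rceil\quad(0\le i\le j)\ .
\]
By the prime number theorem there are distinct odd primes $p_0,\dots,p_{q-1}$ between $Q_j/(2q)$ and $Q_j/q$. Let $M'$ be the largest power of two not exceeding $M$, and let
\[
P=M'p_0\cdots p_{q-1}\ ,\qquad B=\lfloor P/s^2\rfloor\ ,\qquad\eta\in[\beta/B,\,2/B]\ .
\]
The value of $\eta$ will be chosen at the end. Since $k-C\sqrt k\le jq\le k$, we have $Mr^k\e^{-C\sqrt k\log k}\le P\le\e^{Cs}$. Consequently
\begin{equation}\label{eq:eta}
\beta s^2\le\eta P\le4s^2\ ,\qquad\e^{-Cs}\le\eta\le C(M\rho^k)^{-1+\varepsilon/2}\ ,
\end{equation}
and $\eta DQ_j\to0$ as $k\to\infty$, uniformly in $M$.

\emph{The policy.} After each admission, divide time into slots $N=0,1,\dots$ of length $\eta$. The policy declares some slots open and admits the first arrival in an open slot. Thus $X_n=\eta N_n+\omega_n$, where $N_n=\lfloor X_n/\eta\rfloor$ and the $\omega_n$ are iid $\mathrm{Exp}(\rho)$ variables conditioned to lie in $[0,\eta)$. The \emph{lag} $\Lambda_n\in\{0,\dots,P-1\}$ evolves by
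\begin{equation}\label{eq:lag}
\Lambda_{n+1}=(\Lambda_n+N_{n+1}-B)\bmod P\ ,
\end{equation}
and the register holds $\Lambda_n\bmod M'$.

The gaps are grouped into \emph{frames}, each consisting of one marker gap, $j$ data gaps and one free gap. Frames are labelled cyclically by $g=0,\dots,q-1$, and $q$ frames labelled $0,\dots,q-1$ form a \emph{cycle}. A frame with label $g$ that starts with lag $\Lambda$ carries the message $z_j=g+q\,(\Lambda\bmod p_g)<Q_j$. After admission $n$, slot $N$ is open if $N\ge B-\Lambda_n$ and the following condition holds.
\begin{itemize}
\item In a marker gap: $D$ divides $N$.
\item In the data gaps, numbered $i=j,j-1,\dots,1$: $D$ does not divide $N$, and
\[
z_{i-1}:=(z_i+\lfloor N/D\rfloor)\bmod Q_i
\]
is less than $Q_{i-1}$. The slot actually used fixes $z_{i-1}$ for the next gap.
\item In a free gap: $D$ does not divide $N$.
\end{itemize}

\emph{This is a $(k,M)$-policy.} The $k$ ages reveal the current slot and the last $k-1$ values of $N_n$. Markers are recognized by divisibility by $D$. As $k-1\ge(q+1)(j+2)$, the controller sees the current incomplete frame and the $q$ complete frames before it. In a complete frame $z_0=0$, because $Q_0=1$. Its message is recovered by computing $z_i=(z_{i-1}-\lfloor N/D\rfloor)\bmod Q_i$ for $i=1,\dots,j$. The message gives the label $g$ and the lag modulo $p_g$ at the start of that frame. Then \eqref{eq:lag} gives the current lag modulo $p_g$.

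The $q$ labels are distinct. Together with the register, the Chinese remainder theorem therefore gives $\Lambda_n$. Running \eqref{eq:lag} backwards gives the lag at the start of the current frame, and its label follows the previous label. So the current message, the current $z_i$ and the open slots are all determined. On memory states that the construction never produces, the policy may be defined arbitrarily.

\emph{The lag is small.} Let $Y_n=\eta\Lambda_n$ and $\tilde Y_n=\eta(\Lambda_{n-1}+N_n-B)\ge0$. The \emph{overflow} $O_n=\tilde Y_n-Y_n$ is nonnegative, and it vanishes unless $\tilde Y_n\ge\eta P$. We have
\begin{equation}\label{eq:decomp}
X_n=\eta B+\omega_n+(Y_n-Y_{n-1})+O_n\ .
\end{equation}
From slot $(B-\Lambda_{n-1})^+$ on, the open slots of gap $n$ form a periodic set with period at most $DQ_j$. Its density $d_n$ depends only on the position of the gap in the frame. The open time that elapses before the admission is $E_n/\rho$, with iid $E_n\sim\mathrm{Exp}(1)$. As $\eta B\ge\beta$,
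\[
\tilde Y_n\le(Y_{n-1}-\beta)^++\xi_n\ ,\qquad\xi_n:=\frac{E_n}{\rho d_n}+\eta DQ_j\ .
\]
The coefficient $1/(\rho d_n)$ equals $D/\rho$ in a marker gap, is at most $\alpha(1+r^{-i})$ in data gap $i$, and is at most $\alpha$ in a free gap. Over any $n$ consecutive gaps, the means of the $\xi$'s thus add up to at most $(\alpha+C/j+\eta DQ_j)n+C$. For large $k$ this is at most $(\beta-c)n+C$. The $\xi$'s are independent and their coefficients are bounded. So for a small constant $\theta>0$, the sum of $\xi-\beta$ over $n$ consecutive gaps has moment generating function at most $C\e^{-cn}$ at $\theta$. Iterating the recursion gives, for any initial lag and position,
\begin{equation}\label{eq:expmom}
\E\,\e^{\theta\tilde Y_n}\le C\bigl(1+\e^{\theta Y_0-cn}\bigr)\ .
\end{equation}
Since $Y_0\le4s^2$, the right-hand side is bounded by a constant once $n\ge Cs^2$.

\emph{Mixing.} The lags at the starts of cycles form a finite Markov chain. Run two independent copies from arbitrary states for $\lceil Cs^2\rceil$ cycles. By \eqref{eq:expmom} there is a constant $K_0$ such that, with probability at least $1/4$, both have $Y\le K_0$ just before the last gap, which is free. Consider the three lags $\lceil K_0/\eta\rceil+\{0,1,2\}$, which are less than $P$ by \eqref{eq:eta}. The divisibility condition forbids at most one of them to each copy, so one is available to both. Each copy reaches it through an open slot $N$ with $\eta N\le C$, hence with probability at least $\e^{-\rho\eta N}(1-\e^{-\rho\eta})\ge c\eta$. The copies therefore meet with probability at least $c\eta^2$.

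It follows that the chain has a unique stationary law. By \eqref{eq:eta}, its total variation distance from that law after $n$ cycles is at most $2^{1-n/t}$, for some $1\le t\le\e^{Cs}$ and every initial state. Take the stationary chain and place the origin at a uniformly chosen admission of a cycle. The gaps and the register are then stationary and ergodic. Given the position of the origin, \eqref{eq:eta} and \eqref{eq:expmom} yield
\begin{equation}\label{eq:small}
\|Y_n\|_6\le C\ ,\qquad\|O_n\|_6\le C\e^{-cs^2}\ .
\end{equation}

\emph{Fluctuations.} Sum \eqref{eq:decomp} over $n=1,\dots,m$ and subtract the mean. In $L^6$, the $\omega_n$ contribute at most $C\eta\sqrt m$, and $Y_m-Y_0$ contributes at most $C$. For the overflows, let $V_i$ be their centered total over cycle $i$, and let $\mathcal F_i$ be the history up to the end of that cycle. Interpolating between the $L^\infty$ mixing bound and the trivial $L^1$ bound gives
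\[
\|\E[V_{n+1}\mid\mathcal F_0]\|_6\le C\,2^{-5n/(6t)}\|V_1\|_6\ .
\]
Hence $G_i=\sum_{n>i}\E[V_n\mid\mathcal F_i]$ has norm at most $Ct\|V_1\|_6$, and the variables $V_i+G_i-G_{i-1}$ are martingale differences. Burkholder's inequality gives $\|V_1+\dots+V_n\|_6\le Ct\sqrt n\,\|V_1\|_6$. A cycle has fewer than $k$ gaps. By \eqref{eq:small}, the overflows, including those in the two incomplete cycles, therefore contribute at most $Ckt\e^{-cs^2}\sqrt m\le C\eta\sqrt m$. Now \eqref{eq:eta} gives the stated bound.

\emph{The mean gap.} By \eqref{eq:decomp}, the mean gap is $\eta B+\E\omega_n+\E O_n$. It is less than $1$ at $\eta=\beta/B$ and at least $2$ at $\eta=2/B$. It is continuous in $\eta$, because the transition probabilities and mean cycle durations of the finite chain are continuous and its stationary law is unique. So some $\eta$ gives mean gap $a$.

\emph{Bounded $k$.} If $k$ is below the constant required above, then $M\rho^k\ge C_\varepsilon$ forces $M$, and hence $s$, to be large. Take $P=M'$, with $B$ and $\eta$ as before, so that \eqref{eq:eta} holds and the register stores the whole lag. Use no frames, and open every slot $N\ge B-\Lambda_n$. The same argument applies, with $\xi_n=E_n/\rho$ and cycles of one gap.
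\end{proof}

\begin{remark}
This policy measures time to a precision that is exponential in $k$, and it must be started from a correctly encoded, possibly fictitious, history. Its role is to show what a given memory makes possible. The multiple gate is far simpler to operate.
\end{remark}

\section{Social welfare and the value of memory}\label{sec:welfare}

We now convert the fluctuation bounds into welfare.

\begin{theorem}\label{thm:main}
Let $\rho>1$ and $\varepsilon\in(0,1)$. There are positive constants $c,C$, depending only on $\rho$, and $C_\varepsilon$, depending only on $\rho$ and $\varepsilon$, such that for all $\nu\ge16$ and $k,M\ge1$:
\begin{enumerate}
\item[\rm(i)] $\bigl|u_\infty-(\nu-\sqrt{2\nu})\bigr|\le C$.
\item[\rm(ii)] $c\sqrt\nu\,k^{-3}-C\le u_\infty-u_k^{\rm mon}\le C\sqrt\nu\,k^{-3}+C$.
\item[\rm(iii)] $c\sqrt\nu\,k^{-1}(M\rho^k)^{-2}-C\le u_\infty-u_{k,M}\le C_\varepsilon\sqrt\nu\,(M\rho^k)^{-2+\varepsilon}+C_\varepsilon$.
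\end{enumerate}
\end{theorem}
\begin{proof}
Every class contains RR, so for the upper bounds on welfare we need only consider regimes with $u\ge\nu-2\sqrt\nu>0$. By \eqref{eq:welfare}--\eqref{eq:Delta}, such a regime has $u\le\nu/(1+\delta)$ and $u\le\nu-1/(2\delta)$. Hence
\begin{equation}\label{eq:range}
\frac1{4\sqrt\nu}\le\delta\le\frac4{\sqrt\nu}\le1\ .
\end{equation}
For any regime with $\delta$ in this range, \eqref{eq:welfare} and \eqref{eq:DM1} give
\begin{equation}\label{eq:expand}
u=\nu-\Bigl(\nu\delta+\frac1{2\delta}\Bigr)-\frac\Delta a+O(1)\ ,
\end{equation}
with an absolute error bound. The bracket is at least $\sqrt{2\nu}$, with equality at $\delta^*=(2\nu)^{-1/2}$. As $\Delta\ge0$, we get $u_\infty\le\nu-\sqrt{2\nu}+C$.

For $k\ge k_0$, take the multiple gate of Proposition~\ref{prop:mon_upper} with $a=1+\delta^*$. By Proposition~\ref{prop:transfer}(b) it has $\Delta\le C\sqrt\nu\,k^{-3}+C$. Letting $k\to\infty$ in \eqref{eq:expand} completes (i), and the upper bound in (ii) follows. Proposition~\ref{prop:gen_upper} gives the upper bound in (iii) in the same way. In the remaining cases, where $k$ or $M\rho^k$ respectively is bounded, RR suffices because it loses at most $C\sqrt\nu$.

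The lower bounds in (ii) and (iii) are trivial if $k>\sqrt\nu/4$, after increasing $C$. Otherwise \eqref{eq:range} gives $k\le1/\delta$, so $k\le\delta^{-2}$ and $a^k\le\e$. By Propositions~\ref{prop:mon_lower} and~\ref{prop:gen_lower}, Proposition~\ref{prop:transfer}(a) then applies with $v=ck^{-3}$ and $v=ck^{-1}(M\rho^k)^{-2}$, respectively. It gives $\Delta\ge cv\sqrt\nu$. Combine this with \eqref{eq:expand} and (i).
\end{proof}

By (i), the Price of Forgetting the whole history is $1+(2-\sqrt2)/\sqrt\nu+O(1/\nu)$ for fixed $\rho>1$. The ratio tends to one, but the absolute gain is unbounded: memory removes a fraction $1-1/\sqrt2$, about $29\%$, of the shortfall of RR from the ideal welfare $\nu$. Parts (ii) and (iii) tell how much memory this takes.

\begin{corollary}\label{cor:memory}
Fix $\rho>1$ and $\varepsilon>0$, and let $\nu\to\infty$. In {\rm(a)} and {\rm(b)}, $k$ and $M$ may depend on $\nu$.
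\begin{enumerate}
\item[\rm(a)] $u_\infty-u_k^{\rm mon}$ stays bounded if and only if $\liminf k/\nu^{1/6}>0$.
\item[\rm(b)] $u_\infty-u_{k,M}$ stays bounded if $k\log\rho+\log M\ge(\frac14+\varepsilon)\log\nu$. It tends to infinity if $k\log\rho+\log M\le(\frac14-\varepsilon)\log\nu$.
\item[\rm(c)] For every sufficiently large fixed $k$, $u_{k,1}-u_k^{\rm mon}$ is of order $\sqrt\nu$. In particular, for large $\nu$ no monotone policy is optimal among the policies that remember $k$ instants.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(ii). Part (b) follows from (iii), applied with a sufficiently small $\varepsilon$ in the first case, and using $k\le\log_\rho\nu$ in the second. For (c), subtract the upper bound in (iii), with $\varepsilon=1/2$, from the lower bound in (ii), and note that $ck^{-3}>C\rho^{-3k/2}$ for large $k$.
\end{proof}

Finally we consider loads just below one. The \emph{timetable} is the unrestricted policy that, after admission $n-1$, admits the first arrival not earlier than time $na$.

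\begin{proposition}\label{prop:critical}
Let $\rho\ne1$ and $a>\max(1,1/\rho)$, and let $\gamma_r$ be the positive root of $\gamma=r(1-\e^{-a\gamma})$. The stationary mean sojourn time under the timetable is
\begin{equation}\label{eq:tandem}
\frac1{\gamma_1}+\frac1{\gamma_1+\gamma_\rho}\Bigl(\frac{\gamma_\rho-\gamma_1}{\rho-1}-1\Bigr)\ .
\end{equation}
Consequently, if $u_{\rm RR}$ is the optimal welfare of RR, then for $\nu\ge16$ and an absolute constant $C$,
\[
\liminf_{\rho\uparrow1}\,(u_\infty-u_{\rm RR})\ge(2-\sqrt3)\sqrt\nu-C\ .
\]
\end{proposition}
\begin{proof}
In this proof we measure time from the origin of the timetable. Then $T_n=\max(T_{n-1},na)+E_n$ with iid $E_n\sim\mathrm{Exp}(\rho)$. So the system consists of two exponential servers in series, with rates $\rho$ and $1$, fed at the times $na$. In particular $\E T_0=1/\gamma_\rho$. Let $V$ be the departure time of customer $0$, and let $r_1<r_2$ be the numbers $1$ and $\rho$ in increasing order.

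Fix $x>0$, and say that a path $f$ \emph{survives} if $f(x+na)\ge n+1$ for all $n\ge0$. By the D/M/1 formula, a Poisson process $N_i$ with rate $r_i$ survives with probability $F_i(x)=1-\exp(-\gamma_{r_i}x)$, and $1+N_i$ survives with probability $F_i(x+a)$. Unrolling the two queueing recursions shows that $\Pr(V\le x)$ is the probability that the output of the two servers in series survives, when they start with an infinite backlog at the first. The law of that output does not depend on the order of the servers \citep{W79}. It is the law of $N_1$ conditioned never to meet $1+N_2$, where $N_1$ and $N_2$ are independent \citep{OY02}.

We use the reflection argument of \citet{KM59}. If the two rates are exchanged, the paths meet almost surely. Up to the meeting, the likelihood ratio of the original pair to the exchanged pair is $r_1/r_2$. After it, the two pairs have the same law up to labels. The original paths thus meet with probability $r_1/r_2$, and they meet and both survive with probability $(r_1/r_2)F_2(x)F_1(x+a)$. Using $r_iF_i(x+a)=r_iF_i(x)+F_i'(x)$, we get
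\begin{align*}
\Pr(V\le x)&=\frac{r_2F_1(x)F_2(x+a)-r_1F_2(x)F_1(x+a)}{r_2-r_1}\\
&=F_1(x)F_2(x)+\frac{F_1(x)F_2'(x)-F_2(x)F_1'(x)}{r_2-r_1}\ .
\end{align*}
Integrating the tail and subtracting $1/\gamma_\rho$ gives \eqref{eq:tandem}.

In the notation of Section~\ref{sec:model}, $\gamma_r=r\gamma(ra-1)$. As $\rho\to1$, the difference quotient in \eqref{eq:tandem} therefore tends to $\gamma(\delta)+a\gamma'(\delta)=2+O(\delta)$, and \eqref{eq:tandem} tends to $3/(4\delta)+O(1)$. With $\delta=\sqrt{3/(4\nu)}$ the limiting welfare is $\nu-\sqrt{3\nu}+O(1)$. On the other hand, $u_{\rm RR}\le(\sqrt\nu-1)^2$ for every $\rho$.
\end{proof}

\begin{remark}
For fixed $\rho<1$ there is no analogue of Theorem~\ref{thm:main}. By the formulas of \citet{N69}, even observing the queue gains only $o(1)$ over admitting everybody as $\nu\to\infty$. At $\rho=1$ we have not determined the optimal coefficient of $\sqrt\nu$ or the memory needed to attain it.
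\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Aldous and Shepp(1987)]{AS87} Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3.
\bibitem[Anantharam and Verd\'u(1996)]{AV96} Anantharam, V. and Verd\'u, S. (1996). Bits through queues. \emph{IEEE Transactions on Information Theory}, 42.
\bibitem[Anselmi and Gaujal(2011)]{AG11} Anselmi, J. and Gaujal, B. (2011). The price of forgetting in parallel and non-observable queues. \emph{Performance Evaluation}, 68.
\bibitem[Berger(1991)]{B91} Berger, A. W. (1991). Comparison of call gapping and percent blocking for overload control in distributed switching systems and telecommunications networks. \emph{IEEE Transactions on Communications}, 39.
\bibitem[Berger and Whitt(1992)]{BW92} Berger, A. W. and Whitt, W. (1992). The Brownian approximation for rate-control throttles and the G/G/1/C queue. \emph{Discrete Event Dynamic Systems}, 2.
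\bibitem[Chatterjee(2019)]{C19} Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47.
\bibitem[Cover and Thomas(2006)]{CT06} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.
\bibitem[Dereudre and Flimmel(2024)]{DF24} Dereudre, D. and Flimmel, D. (2024). Non-hyperuniformity of Gibbs point processes with short-range interactions. \emph{Journal of Applied Probability}, 61.
\bibitem[Edelson and Hildebrand(1975)]{EH75} Edelson, N. M. and Hildebrand, D. K. (1975). Congestion tolls for Poisson queuing processes. \emph{Econometrica}, 43.
\bibitem[Gamarnik et al.(2018)]{GTZ18} Gamarnik, D., Tsitsiklis, J. N., and Zubeldia, M. (2018). Delay, memory, and messaging tradeoffs in distributed service systems. \emph{Stochastic Systems}, 8.
\bibitem[Hajek(1983)]{H83} Hajek, B. (1983). The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{Journal of the ACM}, 30.
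\bibitem[Hassin and Ravner(2026)]{HR26} Hassin, R. and Ravner, L. (2026). Using memory to control admission to unobservable queues. arXiv:2606.02464.
\bibitem[Honhon and Seshadri(2007)]{HS07} Honhon, D. and Seshadri, S. (2007). Admission control with incomplete information to a finite buffer queue. \emph{Probability in the Engineering and Informational Sciences}, 21.
\bibitem[Karlin and McGregor(1959)]{KM59} Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics}, 9.
\bibitem[Kozlov(1976)]{K76} Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory of Probability and its Applications}, 21.
\bibitem[Lin and Ross(2003)]{LR03} Lin, K. Y. and Ross, S. M. (2003). Admission control with incomplete information of a queueing system. \emph{Operations Research}, 51.
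\bibitem[Naor(1969)]{N69} Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37.
\bibitem[O'Connell and Yor(2002)]{OY02} O'Connell, N. and Yor, M. (2002). A representation for non-colliding random walks. \emph{Electronic Communications in Probability}, 7.
\bibitem[Olamaei et al.(2026)]{O26} Olamaei, B., Meier, F., Budroni, C., Bakhshinezhad, P., and Vitagliano, G. (2026). Least variable quantum counting processes. arXiv:2608.26240.
\bibitem[Shannon(1956)]{S56} Shannon, C. E. (1956). The zero error capacity of a noisy channel. \emph{IRE Transactions on Information Theory}, 2.
\bibitem[Weber(1979)]{W79} Weber, R. R. (1979). The interchangeability of $\cdot$/M/1 queues in series. \emph{Journal of Applied Probability}, 16.
\bibitem[Xu and Zhong(2020)]{XZ20} Xu, K. and Zhong, Y. (2020). Information and memory in dynamic resource allocation. \emph{Operations Research}, 68.
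\end{thebibliography}

\end{document}
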